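# Reuleaux Apertures and Optimal Pointwise Constants in Deblurring

Claude

*Autonomous unpublished manuscript*

An object supported in a known bounded field, with $m>2/p$ derivatives in $L_p$, is convolved with the indicator of a planar aperture and observed in white noise. Among all apertures of a given perimeter, Reuleaux polygons minimize the asymptotic minimax affine risk at an interior point. The disc does equally well if $p<2$. It does strictly worse if $p\ge2$ and the field extends more than one aperture diameter around the point. The proof reduces deblurring, for convex apertures with suitably curved edges, to a problem of tomography.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 52A40.

*Key words and phrases.* Out-of-focus blur, renormalization, Radon transform, constant width, minimax linear estimation, white noise model.

## 1. Introduction.

Let $f$ be an unknown object on $R^2$ which vanishes outside a known bounded field. In geometrical optics, a camera that is out of focus records the convolution of $f$ with $k=1_A$, where $A$ is a scaled copy of the aperture. We observe

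$$Y(dx)=(k*f)(x)\,dx+\varepsilon W(dx),\qquad x\in R^2, \tag{1}$$

where $W(dx)$ is white noise. We wish to recover $f(0)$, given an $L_p$ bound on the $m$th derivatives of $f$.

Donoho and Low (1992) treat such problems by replacing the operator with one that is homogeneous under dilation. For regular kernels with $|\hat k(\lambda)|$ asymptotic to a power of $|\lambda|$, their Theorem 2 shows that the replacement preserves the constant as well as the rate. For direct observations, their Theorem 3 shows that the size of the domain has no effect on the constant. Their examples include the Radon transform and Hall's (1990) model of out-of-focus blur, in which $\hat k$ has no zeros.

An aperture with a sharp edge falls outside this theory. For a disc, $\hat k$ oscillates and vanishes on infinitely many circles. We therefore ask:

1. Which homogeneous problem is the limit of (1)?
2. Which aperture produces the blur that is easiest to remove?

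The limit turns out to be a problem of tomography. Section 3 shows that deblurring is always at least as hard as a tomography problem whose views are distributed like the normals to the edge of $A$. Section 4 finds the exact constant for convex apertures that satisfy a curvature condition, under a null-set condition on the boundary of the field. Opposite edges of the aperture interfere, and each view is weighted by a power mean of a tridiagonal matrix. The order of the mean jumps at $p=2$. For $p\ge2$ the constant can depend on parts of the field far from the point of interest.

Section 5 answers the second question. Reuleaux polygons are optimal among all apertures of a given perimeter, convex or not, whenever $m>2/p$. For large enough fields we find all the convex optimizers. The loss from using a disc can be large. Take $p>2$ and estimate at the center of a circular field of radius $R$. If $R/w$ is not an integer, a disc of diameter $w$ needs asymptotically $\lceil R/w\rceil$ times the exposure $\varepsilon^{-2}$ that a Reuleaux triangle of the same diameter needs.

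It is well known in computational photography that the zeros of $\hat k$ make the disc a poor aperture. Veeraraghavan et al. (2007) and Zhou and Nayar (2009) search numerically for better pixel masks. In statistics, the effect of zeros on one-dimensional deconvolution, chiefly on its rates, is studied by Groeneboom and Jongbloed (2003), Johnstone and Raimondo (2004), Hall and Meister (2007) and Belomestny and Goldenshluger (2021). The first and last of these build estimates from translates of a kernel, the one-dimensional counterparts of the echoes in Section 4. We know of no earlier exact minimax constant for (1), and of no earlier theorem identifying its optimal apertures.

Several of our tools come from elsewhere. The link between straight edges and Radon transforms is familiar in optics; see Cho et al. (2011). The two-term expansion of $\hat k$ is classical for smooth bodies [Herz (1962)]. Bounds on $\hat k$ by chord lengths go back to Podkorytov; see Brandolini and Travaglini (2022). Our weak limits are a form of the two-scale convergence of Nguetseng (1989).

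The exact constants below are those of the modulus of continuity and the minimax affine risk. They determine the unrestricted minimax risk only within a factor $5/4$. The aperture is fixed and known, and $\varepsilon\to0$.

## 2. The optimization problem.

An *aperture* is a bounded set $A\subset R^2$ of positive area and finite perimeter. The *field* $D$ is a bounded open set containing $0$. Fix an integer $m\ge1$ and $1\le p\le\infty$ with $m>2/p$, and put

$$s=m-\frac2p,\qquad r=\frac{s}{s+5/2}.$$

We measure smoothness by the rotation invariant seminorm

$$J(f)=\Big\|\Big(\sum_{i=0}^m\binom mi|\partial_1^i\partial_2^{m-i}f|^2\Big)^{1/2}\Big\|_p,$$

read as a total variation when $p=1$. It satisfies $J(f(b\,\cdot))=b^sJ(f)$. The class $\mathscr F$ consists of the real continuous $f$ supported in $\bar D$ with $J(f)\le C$.

Write $\hat g(\lambda)=\int e^{-i\lambda\cdot x}g(x)\,dx$, and write $G^\vee$ for the inverse transform of $G$. Put $e_\theta=(\cos\theta,\sin\theta)$ and

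$$\|g\|_{-3/2}^2=\int|\hat g|^2(1+|\lambda|)^{-3}d\lambda.$$

A function of $\theta$ is also regarded as a function of $\lambda=|\lambda|e_\theta$. The letters $c,c'$ denote positive constants that may change from line to line.

The modulus of continuity is

$$\omega(\varepsilon)=2\sup\{f(0):\|k*f\|_2\le\varepsilon/2,\ f\in\mathscr F\}.$$

The class $\mathscr F$ is convex, symmetric and compact in the uniform norm, and convolution with $k$ is injective on it. Hence $\omega$ is bounded and $\omega(0+)=0$. By Donoho (1994), the minimax mean squared error among affine estimates is

$$R_{\rm aff}(\varepsilon)=\sup_{\delta>0}\frac{\omega^2(\delta)\,\varepsilon^2}{4\varepsilon^2+\delta^2}, \tag{2}$$

and the minimax risk among all estimates is at least $\frac45R_{\rm aff}(\varepsilon)$.

Substitute $f=Cb^{-s}g(b\,\cdot)$, with $b=(2C/\varepsilon)^{1/(s+5/2)}$. This gives $\omega(\varepsilon)=(2C)^{1-r}\varepsilon^rV_b$, where $V_b$ is the value of

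$$(\mathscr P_b):\qquad \sup g(0)\quad\text{subject to}\quad Q^b(g)\le1,\quad J(g)\le1,\quad \operatorname{supp}g\subset b\bar D,$$

and

$$Q^b(g)=b^5\|k*g(b\,\cdot)\|_2^2=(2\pi)^{-2}\int b^3|\hat k(b\lambda)|^2|\hat g(\lambda)|^2d\lambda .$$

**Definition 1.** Let $\underline V(A)$ and $\overline V(A)$ be the lower and upper limits of $V_b$ as $b\to\infty$. If they agree, their common value $V(A)$ is the *constant* of the aperture.

If $V(A)$ exists and is finite, (2) gives

$$R_{\rm aff}(\varepsilon)\sim r^r(1-r)^{1-r}\,V(A)^2\,C^{2-2r}\varepsilon^{2r}. \tag{3}$$

For any aperture, the same expression with $\underline V(A)$ is an asymptotic lower bound. Thus we may compare apertures by comparing their constants.

## 3. Renormalization.

Seen from very near, the edge of an aperture is straight, and $k*f$ records integrals of $f$ over half-planes. For a finite measure $\nu$ on the circle and a Schwartz function $g$ with $\int g=0$, define

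$$Q_\nu(g)=\int\!\!\int_R\Big(\int_{x\cdot e_\theta<u}g(x)\,dx\Big)^2du\,\nu(d\theta)=\frac1{2\pi}\int\!\!\int_R|\hat g(te_\theta)|^2\,\frac{dt}{t^2}\,\nu(d\theta).$$

This is the squared norm of the once integrated Radon transform, with views distributed according to $\nu$. It is homogeneous: $Q_\nu(g(b\,\cdot))=b^{-5}Q_\nu(g)$.

Let $\mathscr S_0$ be the set of real $g$ with $\hat g\in C_c^\infty(R^2\setminus\{0\})$, and put

$$\operatorname{val}(\nu)=\sup\{g(0):g\in\mathscr S_0,\ Q_\nu(g)\le1,\ J(g)\le1\}.$$

If this value is finite, renormalization gives

$$|g(0)|\le\operatorname{val}(\nu)\,Q_\nu(g)^{r/2}J(g)^{1-r},\qquad g\in\mathscr S_0. \tag{4}$$

A *weight* is a measurable $\pi$-periodic function $a(\theta)$ bounded away from $0$ and $\infty$. For $\nu=\frac12a(\theta)\,d\theta$ we write $\operatorname{val}(a)$ and

$$Q_a(g)=\frac1{2\pi}\int a\,|\hat g|^2|\lambda|^{-3}d\lambda .$$

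Let $V_0$ be the value for $a\equiv1$. It depends only on $m$ and $p$, and it belongs to a multiple of the Riesz transform of order $3/2$. A constant weight $w$ has value $V_0w^{-r/2}$. The next two lemmas are proved in Section 6.

**Lemma 1.** *A set of functions on which $\|g\|_{-3/2}+J(g)$ is bounded is uniformly bounded and equicontinuous. For every weight $a$ we have $0<\operatorname{val}(a)<\infty$, and the corresponding inequality (4) extends to all real $g$ with $Q_a(g)+J(g)<\infty$.*

**Lemma 2.** *If $\nu$ has mass $\pi w$, then $\operatorname{val}(\nu)\ge V_0w^{-r/2}$. Equality holds only if $\nu+\nu(\cdot+\pi)=w\,d\theta$.*

Let $S_A$ be the image of arc length on the reduced boundary of $A$ under the angle of the outer normal. Its mass is the perimeter of $A$.

**Theorem 1.** *For every aperture $A$ and every field, $\underline V(A)\ge\operatorname{val}(S_A)$.*

**Proof.** Let $\gamma(x)$ be the area of $A\cap(A+x)$. Galerne (2011) proves that, for a set of finite area and finite perimeter, $\gamma$ is Lipschitz and

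$$\lim_{b\to\infty}b\{\gamma(0)-\gamma(x/b)\}=\tfrac12\int|x\cdot e_\theta|\,S_A(d\theta).$$

Take a real $g\in C_c^\infty$ with $\int g=0$, and let $\Gamma(x)=\int g(y)g(x+y)\,dy$. Since $\int\Gamma=0$, dominated convergence gives

$$Q^b(g)=\int b\{\gamma(x/b)-\gamma(0)\}\Gamma(x)\,dx\ \to\ -\tfrac12\int\!\!\int|x\cdot e_\theta|\,\Gamma(x)\,dx\,S_A(d\theta).$$

We have $\hat\Gamma=|\hat g|^2$ and $|u|=\pi^{-1}\int_R(1-\cos tu)t^{-2}dt$, so the limit is $Q_{S_A}(g)$. As $g$ is supported in $bD$ for large $b$,

$$\underline V(A)\ge g(0)/\max\{Q_{S_A}(g)^{1/2},J(g)\}.$$

Every member of $\mathscr S_0$ is a limit of such functions in the Schwartz topology. On functions of mean zero, $g(0)$, $Q_{S_A}$ and $J$ are continuous in that topology. $\square$

## 4. Echoes.

Theorem 1 uses only objects concentrated near $0$. We now take the rest of the field into account.

Let $A$ be convex, with support function $h(\lambda)=\sup_{x\in A}\lambda\cdot x$ and width function $H(\lambda)=h(\lambda)+h(-\lambda)$. On the unit circle, $S_A=h+h''$ in the sense of distributions. Schneider (2014) is a reference for the convex geometry that we use.

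**Definition 2.** A convex aperture is *round* if $S_A=\rho(\theta)\,d\theta$ and $\rho(\theta)+\rho(\theta+\pi)$ is bounded away from $0$ and $\infty$.

Here $\rho$ is the radius of curvature. It may vanish on intervals, so corners are allowed. Smooth bodies of positive curvature are round. So is every body of constant width $w$, for which $\rho(\theta)+\rho(\theta+\pi)=w$.

For a round aperture, $h$ is $C^1$ away from $0$, and $x_\theta=\nabla h(e_\theta)$ is the boundary point with outer normal $e_\theta$. Put

$$v(\theta)=\nabla H(e_\theta)=x_\theta-x_{\theta+\pi},\qquad\sigma_+(\theta)=\sqrt{\rho(\theta)},\qquad\sigma_-(\theta)=\sqrt{\rho(\theta+\pi)}.$$

The following picture motivates the result. A fine detail at $0$ which oscillates in the direction $e_\theta$ appears twice in the image, at $x_\theta$ and at $x_{\theta+\pi}$. A second detail, placed at $v(\theta)$, can cancel the first of these copies, but it creates a new copy further out. A third detail at $2v(\theta)$ can cancel that one, and so on while the field lasts. We call these details *echoes*. As $\theta$ varies they spread along curves. Relative to the original detail, their cost in $L_p$ is therefore negligible for $p>2$ and prohibitive for $p<2$.

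Let $I_\theta=\{j\in Z:jv(\theta)\in D\}$. Let $M_\theta$ be the matrix indexed by $I_\theta$ whose entries are $\sigma_+^2+\sigma_-^2$ on the diagonal, $\sigma_+\sigma_-$ where the indices differ by $1$, and $0$ elsewhere. For vectors $\xi$ extended by zero outside $I_\theta$,

$$\langle M_\theta\xi,\xi\rangle=\sum_{j\in Z}|\sigma_-\xi_j+\sigma_+\xi_{j-1}|^2. \tag{5}$$

Since $|v(\theta)|\ge H(e_\theta)\ge c$, all the sets $I_\theta$ lie in one interval of $n$ integers. The eigenvalues of $M_\theta$ therefore lie between $1-\cos(\pi/(n+1))$ and $2$ times its diagonal entry. In particular, they are bounded away from $0$ and $\infty$. As $I_{\theta+\pi}=-I_\theta$, the function $a_p$ in Table 1 is a weight.

**Table 1.** *The weight of the view $\theta$, as a power mean of the spectral measure of $M_\theta$ at the index $0$*

| Constraint | Weight $a_p(\theta)$ | Order of the mean |
|---|---|---|
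| $1\le p<2$ | $(M_\theta)_{00}$ | $1$ |
| $p=2$ | $[(M_\theta^{-r})_{00}]^{-1/r}$ | $-r$ |
| $2<p\le\infty$ | $[(M_\theta^{-1})_{00}]^{-1}$ | $-1$ |

Define $\bar M_\theta$ and $\bar a_p$ in the same way, with $\bar D$ in place of $D$.

**Theorem 2.** *If $A$ is round, then*

$$\operatorname{val}(a_p)\le\underline V(A)\le\overline V(A)\le\operatorname{val}(\bar a_p). \tag{6}$$

*Suppose also that $\{\theta:jv(\theta)\in\partial D\}$ is null for every integer $j$. Then $V(A)=\operatorname{val}(a_p)$, and for $p=2$,*

$$R_{\rm aff}(\varepsilon)\sim\frac{C^{2-2r}\varepsilon^{2r}}{(2\pi)^{1+r}(2m+3)\sin\pi r}\int_0^\pi(M_\theta^{-r})_{00}\,d\theta. \tag{7}$$

The proof is in Section 6.

## 5. Optimal apertures.

Lemma 2 favors an even spread of views, which for a convex aperture means constant width. Theorem 2 favors $\sigma_+\sigma_-=0$. The two requirements are compatible.

**Definition 3.** A *Reuleaux aperture* of width $w$ is a convex body of constant width $w$ with $\rho(\theta)\in\{0,w\}$ for almost every $\theta$.

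Every Reuleaux polygon is an example. It is bounded by circular arcs of radius $w$, each centered at the opposite corner.

**Theorem 3.** *Let $A$ be an aperture of perimeter at most $\pi w$, for instance a convex aperture of diameter at most $w$. Then, for every field,*

$$\underline V(A)\ge V_0w^{-r/2}. \tag{8}$$

*Every Reuleaux aperture of width $w$ has perimeter $\pi w$ and constant $V(A)=V_0w^{-r/2}$. For convex $A$, the cases of equality in (8) are as follows.*

(a) *If $p<2$, equality holds if and only if $A$ has constant width $w$.*

(b) *If $p\ge2$ and $D$ contains the circle $|x|=w$, equality holds if and only if $A$ is a Reuleaux aperture of width $w$.*

**Proof.** Theorem 1 and Lemma 2 give (8). The statements about perimeter follow from Cauchy's formula, by which a convex body has perimeter $\int_0^\pi H(e_\theta)\,d\theta$.

If $A$ has constant width $w$ and $p<2$, then $a_p=\bar a_p=w$. If $A$ is a Reuleaux aperture, the same holds for every $p$, because $M_\theta$ and $\bar M_\theta$ are $w$ times the identity for almost every $\theta$. In both cases (6) gives $V(A)=V_0w^{-r/2}$.

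Conversely, let $A$ be convex with equality in (8). By Theorem 1 and Lemma 2, its perimeter is $\pi w$ and $H+H''=w$ on the circle. Since $H$ is $\pi$-periodic there, $H=w$. This proves (a).

In case (b) we now know that $A$ is round and $v(\theta)=we_\theta$, so $\pm1\in I_\theta$. The spectral measure of $M_\theta$ at the index $0$ has mean $w$ and variance $2\rho(\theta)\rho(\theta+\pi)$. By the inequality between power means, $a_p\le w$, strictly wherever this variance is positive. If $A$ is not a Reuleaux aperture, the average $w'$ of $a_p$ is therefore less than $w$. Then (6) and Lemma 2 give $\underline V(A)\ge V_0(w')^{-r/2}$, a contradiction. $\square$

For $p=2$, the risk of an optimal aperture is explicit:

$$R_{\rm aff}(\varepsilon)\sim\frac{C^{2-2r}}{2(2m+3)\sin\pi r}\Big(\frac{\varepsilon^2}{2\pi w}\Big)^r .$$

### 5.1. *The circular aperture.*

Let $A$ be a disc of diameter $w$, and let $D=\{|x|<R\}$, where $R/w$ is not an integer. Put $N=\lceil R/w\rceil$. Then $M_\theta$ is a Toeplitz matrix of order $2N-1$, with $w$ on the diagonal and $w/2$ beside it. Its spectral measure at the central index is uniform on the points $w(1+x_l)$, where $x_1,\dots,x_N$ are the zeros of the Chebyshev polynomial $T_N$. Also

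$$\sum_l(1+x_l)^{-1}=T_N'(1)/T_N(1)=N^2.$$

Comparing with a Reuleaux aperture of width $w$, we obtain from Theorem 2 and (3)

$$\lim_{\varepsilon\to0}\frac{R_{\rm aff}(\varepsilon;\text{disc})}{R_{\rm aff}(\varepsilon;\text{Reuleaux})}=\begin{cases}1,&p<2,\\[4pt] \dfrac1N\displaystyle\sum_{l=1}^N\Big(1+\cos\frac{(2l-1)\pi}{2N}\Big)^{-r},&p=2,\\[8pt] N^r,&p>2.\end{cases}$$

Risk scales as $(\varepsilon^2)^r$, so the last line is the statement about exposure made in Section 1.

When the ratio exceeds $5/4$, the comparison extends to nonlinear estimates. Take $m=2$ and $p=\infty$, so that $r=4/9$. If $N\ge2$ and $\varepsilon$ is small, an affine estimate with the Reuleaux triangle has smaller maximum risk than every estimate with the disc.

### 5.2. *Masking a lens.*

Suppose that the aperture must be convex and fit inside a disc of diameter $w$. For odd $n$, the inscribed regular Reuleaux $n$-gon has width $w\cos(\pi/2n)$. Hence the infimum of $\underline V(A)$ is $V_0w^{-r/2}$. Under the conditions of Theorem 3(b) it is not attained, because the disc is the only candidate with perimeter $\pi w$.

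In the setting of Section 5.1, with $p>2$ and $N\ge2$, even the inscribed Reuleaux triangle improves on the open lens. It discards about a third of the light, yet it divides the asymptotic affine risk by $(N\sqrt3/2)^r>1$.

## 6. Proofs.

### 6.1. *Proof of Lemma 1.*

Choose a radial $\varphi$ whose transform is nonnegative, lies in $C_c^\infty$ and equals $1$ near $0$. Put $\varphi_b=b^2\varphi(b\,\cdot)$. The function $\varphi_2-\varphi_1$ is a sum of $m$th derivatives of Schwartz functions, so Hölder's inequality and scaling give

$$\|g*(\varphi_{2b}-\varphi_b)\|_\infty\le cb^{-s}J(g).$$

For each fixed $b$, the $C^1$ norm of $g*\varphi_b$ is at most a multiple of $\|g\|_{-3/2}$. Summing over dyadic $b$ proves the first assertion. Since $\|g\|_{-3/2}^2\le cQ_a(g)$, it follows that $\operatorname{val}(a)$ is finite. It is clearly positive.

Now let $Q_a(g)+J(g)<\infty$. We reduce to $\mathscr S_0$ in three steps.

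First convolve $g$ with a concentrated Schwartz probability density whose transform has compact support. This increases neither $Q_a$ nor $J$, and it changes $g(0)$ arbitrarily little. So we may assume that $\hat g$ has compact support. Then $\hat g\in L_1\cap L_2$, and the $m$th derivatives of $g$ are functions in $L_p$.

Next subtract $g*\varphi_\delta$. As $\delta\to0$, its value at $0$ and $Q_a(g*\varphi_\delta)$ tend to zero. So does $J(g*\varphi_\delta)$. For $p\ge2$, this is because $\hat g\hat\varphi_\delta\to0$ in $L_1\cap L_2$. For $1<p<2$, we have $u*\varphi_\delta\to0$ in $L_p$ for every $u\in L_p$. For $p=1$ the same holds provided that $\int u=0$. An $m$th derivative $u$ of $g$ has this property, since $\hat u$ is continuous and $\int|\hat u|^2|\lambda|^{-3}d\lambda<\infty$.

We may thus assume that $\hat g$ also vanishes near $0$. Then $g$ and all its derivatives lie in $L_p$ and vanish at infinity. For small $\delta$, the product $g\,\varphi(\delta\,\cdot)/\varphi(0)$ belongs to $\mathscr S_0$. It has the same value at $0$ as $g$, and it converges to $g$ in both $Q_a$ and $J$. $\square$

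### 6.2. *Proof of Lemma 2.*

Put $V=V_0w^{-r/2}$. Averaging over rotations preserves $g(0)$ and increases neither $Q_w$ nor $J$. Hence there are radial $g_n\in\mathscr S_0$ with $Q_w(g_n)=J(g_n)=1$ and $g_n(0)\to V$. On radial functions $Q_\nu=Q_w$, so $\operatorname{val}(\nu)\ge V$.

Suppose that equality holds. For $\psi\in\mathscr S_0$ and real $\eta$, (4) gives

$$g_n(0)+\eta\psi(0)\le V\{1+2\eta Q_\nu(g_n,\psi)+\eta^2Q_\nu(\psi)\}^{r/2}\{1+|\eta|J(\psi)\}^{1-r},$$

where $Q_\nu(\cdot,\cdot)$ is the associated bilinear form. Let $n\to\infty$ along a subsequence, and then let $\eta\to0$ from either side. Every limit point $q$ of the bounded sequence $Q_\nu(g_n,\psi)$ is seen to satisfy

$$|\psi(0)-rVq|\le(1-r)VJ(\psi). \tag{9}$$

Let $\kappa(\theta)$ be smooth, real and $\pi$-periodic, with average $\bar\kappa$. Define $\psi_\kappa\in\mathscr S_0$ by $\hat\psi_\kappa(te_\theta)=u(t)\kappa(\theta)$, $t>0$. Here $u\in C_c^\infty(0,\infty)$ is fixed and real, and is normalized so that $\psi_\kappa(0)=\bar\kappa$. Since $g_n$ is radial,

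$$Q_\nu(g_n,\psi_\kappa(\delta\,\cdot))=q_n(\delta)\int\kappa\,d\nu,$$

where $q_n(\delta)$ does not depend on $\kappa$ and is bounded in $n$. If $q(\delta)$ is a limit point of this sequence, (9) yields

$$\Big|\bar\kappa-rVq(\delta)\int\kappa\,d\nu\Big|\le V\delta^sJ(\psi_\kappa).$$

The case $\kappa=1$ shows that $rVq(\delta)\to1/(\pi w)$ as $\delta\to0$. Therefore $\int\kappa\,d\nu=\pi w\bar\kappa$ for every $\kappa$, which is the assertion. $\square$

### 6.3. *The Fourier transform of a round aperture.*

From here on $A$ is round. Constants and $O$ terms are uniform in $\theta$. Let $\ell_\theta(u)$ be the length of the chord $A\cap\{x\cdot e_\theta=h(e_\theta)-u\}$. It is concave for $0\le u\le H(e_\theta)$.

**Lemma 3.** *For all small $u>0$,*

$$\ell_\theta(u)\le c'\sqrt u,\qquad\ell_\theta(u)+\ell_{\theta+\pi}(u)\ge c\sqrt u. \tag{10}$$

*If $\theta$ is a Lebesgue point of $\rho$, then $\ell_\theta(u)/\sqrt u\to2\sqrt{2\rho(\theta)}$ as $u\to0$.*

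**Proof.** We have $dx_\theta/d\theta=\rho(\theta)e_{\theta+\pi/2}$. Relative to $x_\theta$, the point $x_{\theta+\phi}$ therefore has tangential coordinate and depth

$$X(\phi)=\int_0^\phi\rho(\theta+\psi)\cos\psi\,d\psi,\qquad U(\phi)=\int_0^\phi\rho(\theta+\psi)\sin\psi\,d\psi .$$

For $0<\phi<\pi/2$, the chord lies between the supporting lines with normals $e_{\theta\pm\phi}$. Hence

$$\ell_\theta(u)\sin\phi\le2u+\int_{-\phi}^\phi(\phi-|\psi|)\rho(\theta+\psi)\,d\psi .$$

Taking $\phi=\sqrt u$ gives the first bound in (10). At a Lebesgue point, taking $\phi=\tau\sqrt u$ gives

$$\limsup_{u\to0}\ell_\theta(u)/\sqrt u\le\inf_{\tau>0}\{2/\tau+\rho(\theta)\tau\}=2\sqrt{2\rho(\theta)}.$$

For the lower bounds, suppose that $U(\pm\phi)\le u$ and that $u$ is less than the inradius of $A$. Move the points $x_{\theta\pm\phi}$ toward the center of a largest inscribed disc until they reach depth $u$. They stay in $A$ and move a distance $O(u)$. Thus

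$$\ell_\theta(u)\ge X(\phi)-X(-\phi)-O(u).$$

The choice $\phi=(2u/\|\rho\|_\infty)^{1/2}$ is always allowed. Adding the resulting inequalities for $\theta$ and $\theta+\pi$ gives the second bound in (10). At a Lebesgue point with $\rho(\theta)>0$, the choice $\phi=\tau\sqrt u$ is allowed for small $u$ whenever $\tau^2<2/\rho(\theta)$. It gives $\liminf\ell_\theta(u)/\sqrt u\ge2\rho(\theta)\tau$, and we let $\tau^2\uparrow2/\rho(\theta)$. $\square$

**Lemma 4.** *We have $|\hat k(\lambda)|\le c'(1+|\lambda|)^{-3/2}$. For almost every $\theta$, as $t\to\infty$,*

$$\frac{t^{3/2}}{\sqrt{2\pi}}\,\hat k(te_\theta)=\sigma_+e^{-i(th(e_\theta)-3\pi/4)}+\sigma_-e^{i(th(-e_\theta)-3\pi/4)}+o(1). \tag{11}$$

*For all $f\in L_2$ supported in $\bar D$,*

$$\|f\|_{-3/2}\le c'\|k*f\|_2. \tag{12}$$

**Proof.** The maximum of $\ell_\theta$ is at least twice the inradius. By (10) and concavity, there is $u_0>0$ such that every $\ell_\theta$ increases on $[0,u_0]$ and every width exceeds $2u_0$. Choose an even $\chi\in C_c^\infty(-u_0,u_0)$ that equals $1$ near $0$ and is nonincreasing on $[0,\infty)$. Put

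$$E_\theta(t)=\int_0^\infty\chi(u)\ell_\theta(u)e^{itu}du .$$

We have $\hat k(te_\theta)=e^{-ith(e_\theta)}\int\ell_\theta(u)e^{itu}du$. Once the two ends of $\ell_\theta$ are removed with $\chi$, the derivative of what remains has uniformly bounded variation. Hence

$$\hat k(te_\theta)=e^{-ith(e_\theta)}E_\theta(t)+e^{ith(-e_\theta)}\overline{E_{\theta+\pi}(t)}+O(t^{-2}).$$

Integration by parts gives

$$E_\theta(t)=it^{-3/2}\int_0^\infty q_{\theta,t}(y)e^{iy}dy+O(t^{-2}),\qquad q_{\theta,t}(y)=t^{-1/2}(\chi\ell_\theta')(y/t). \tag{13}$$

The function $q_{\theta,t}$ is nonnegative and nonincreasing. It is at most $c'y^{-1/2}$, because $\ell_\theta'(u)\le\ell_\theta(u)/u$. By monotonicity, the part of the integral in (13) beyond $y$ has modulus at most $2c'y^{-1/2}$. The integral is thus bounded, which proves the bound on $\hat k$.

At a Lebesgue point, the concave functions $t^{1/2}\ell_\theta(y/t)$ converge to $2\sqrt{2\rho(\theta)y}$. Their derivatives also converge, so $q_{\theta,t}(y)\to\sqrt{2\rho(\theta)/y}$. By the bounds just noted, the integral in (13) tends to $\sqrt{2\pi\rho(\theta)}\,e^{i\pi/4}$. This proves (11).

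For (12), put $q=q_{\theta,t}+q_{\theta+\pi,t}$ with $t$ large. For $y\le\pi$ and $0<\eta<1$, (10) gives

$$c\sqrt y\le\int_0^yq\le c'\sqrt{\eta y}+y\,q(\eta y).$$

Fixing a small $\eta$, we see that $q(y)\to\infty$ as $y\to0$, uniformly in $\theta$ and $t$. So there is a fixed $y_0\in(0,\pi)$ with $q\ge1+q(\pi)$ on $(0,y_0]$. As $q$ is nonincreasing,

$$\int_0^\infty q(y)\sin y\,dy\ge\int_0^\pi\{q(y)-q(y+\pi)\}\sin y\,dy\ge1-\cos y_0 .$$

By (13) and the convolution theorem, for all large $t$,

$$ct^{-3/2}\le|E_\theta(t)|+|E_{\theta+\pi}(t)|\le\frac1\pi\int|\hat\chi(\tau)|\,|\hat k((t-\tau)e_\theta)|\,d\tau .$$

The range $|\tau|>\tau_0$ contributes at most $c't^{-3/2}\int_{|\tau|>\tau_0}|\hat\chi(\tau)|(1+|\tau|)^{3/2}d\tau$. For a large fixed $\tau_0$ this is less than half the left side. Consequently every point of the plane lies within a bounded distance of a point $\lambda$ at which

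$$|\hat k(\lambda)|\ge c(1+|\lambda|)^{-3/2}. \tag{14}$$

Since $k=k\zeta$ for some $\zeta\in C_c^\infty$, the bound on $\hat k$ also gives $|\nabla\hat k|\le c'(1+|\lambda|)^{-3/2}$. After we decrease $c$, the set $\mathscr E$ on which (14) holds is therefore *thick*: its intersections with all discs of some fixed radius have area bounded below.

The theorem of Logvinenko and Sereda (1974) states that, for a thick set $\mathscr E$ and all $g\in L_2$ supported in a fixed ball,

$$\int|\hat g|^2\le c'\int_{\mathscr E}|\hat g|^2 .$$

Define $\beta$ by $\hat\beta=(1+|\cdot|)^{-3/2}*|\hat\zeta|^2$. Then $\beta$ has compact support and $\hat\beta\asymp(1+|\lambda|)^{-3/2}$. Applying the theorem to $g=f*\beta$ and using (14) gives (12). $\square$

We record the consequences for $Q^b$. Put

$$z_b(\lambda)=\exp\{-i(bH(\lambda)-3\pi/2)\}.$$

By Lemma 4,

$$Q^b(g)=\frac1{2\pi}\int|\sigma_-+\sigma_+z_b+\eta_b|^2\,|\hat g|^2|\lambda|^{-3}d\lambda, \tag{15}$$

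where $\eta_b(\lambda)$ is uniformly bounded and tends to $0$ almost everywhere. Moreover

$$Q^b(g)\le c'\int|\hat g|^2(|\lambda|+1/b)^{-3}d\lambda. \tag{16}$$

By (12), the reverse inequality holds, with another constant, when $g$ is supported in $b\bar D$.

### 6.4. *Size and position of the echoes.*

Let $\mathscr L$ be the set of $G\in L_2$ with compact support in $R^2\setminus\{0\}$.

**Lemma 5.** *Let $j$ be an integer and let $b\to\infty$.*

(i) *If $j\ne0$ and $G\in L_1$, then $\|(Gz_b^j)^\vee\|_\infty\to0$. In particular, $\int Gz_b^j\to0$. If also $G\in L_2$, then $\|(Gz_b^j)^\vee\|_q\to0$ for every $q>2$.*

(ii) *If $G\in\mathscr L$ and $\zeta\in C_c^\infty(R^2)$, then*

$$d_b=\zeta(\cdot/b)\,(Gz_b^j)^\vee-(\zeta(jv)\,Gz_b^j)^\vee$$

*tends to zero in every $L_2$ Sobolev norm, and $Q^b(d_b)\to0$.*

**Proof.** For (i) we may assume, by density, that $G\in C_c^\infty(R^2\setminus\{0\})$. Integration by parts along rays gives

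$$|(Gz_b^j)^\vee(by)|\le c'\int_0^{2\pi}\frac{d\theta}{1+b|\Psi_y(\theta)|},\qquad\Psi_y(\theta)=y\cdot e_\theta-jH(e_\theta).$$

The function $\Psi_y$ has a Lipschitz derivative, so $\Psi_y''=0$ almost everywhere on its zero set. But $\Psi_y''+\Psi_y=-j(\sigma_+^2+\sigma_-^2)\ne0$. The zero set is therefore null, and the integral decreases to $0$ for each $y$.

By Dini's theorem the convergence is uniform on compact sets of $y$. It is uniform on $R^2$, because the integral with $b=1$ already tends to $0$ as $|y|\to\infty$. The $L_q$ statement follows by interpolation, since the $L_2$ norm does not depend on $b$.

For (ii), write

$$\hat d_b(\lambda)=(2\pi)^{-2}\int\hat\zeta(\xi)\big\{(Gz_b^j)(\lambda-\xi/b)-e^{ijv(\lambda)\cdot\xi}(Gz_b^j)(\lambda)\big\}d\xi .$$

For each $\xi$, the $L_2(d\lambda)$ norm of the expression in braces is at most $2\|G\|_2$. It tends to zero, because translation is continuous in $L_2$ and $b\{H(\lambda)-H(\lambda-\xi/b)\}\to v(\lambda)\cdot\xi$. Hence $\|\hat d_b\|_2\to0$.

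Choose a compact annulus in $R^2\setminus\{0\}$ whose interior contains the support of $G$. For $\lambda$ outside it, the integrand vanishes unless $|\xi|\ge cb(1+|\lambda|)$. There $\hat d_b(\lambda)=O(\{b(1+|\lambda|)\}^{-n})$ for every $n$. These two estimates and (16) prove (ii). $\square$

Part (i) implies a Bessel inequality. Suppose that $b_n\to\infty$, that $X_n$ is bounded in $L_2$ of an annulus, and that $X_nz_{b_n}^{-j}\to X^{(j)}$ weakly for every $j$. Then

$$\sum_j\|X^{(j)}\|_2^2\le\liminf_n\|X_n\|_2^2. \tag{17}$$

To see this, expand $\|X_n-\sum_{|j|\le l}X^{(j)}z_{b_n}^j\|_2^2\ge0$, and let first $n$ and then $l$ tend to infinity.

### 6.5. *Proof of Theorem 2.*

A family $F=(F_j)_{j\in Z}$ of functions of $\lambda$ is *$D$-admissible* if $F_j=0$ almost everywhere on $\{jv\notin D\}$. Define $\bar D$-admissibility in the same way. In either case only finitely many $F_j$ are nonzero. Put

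$$\mathscr T(F)=(2\pi)^{-2}\int F_0\,d\lambda,\qquad\mathscr J(F)^2=(2\pi)^{-2}\sum_j\int|F_j|^2|\lambda|^{2m}d\lambda,$$

$$\mathscr Q(F)=\frac1{2\pi}\sum_j\int|\sigma_-F_j+\sigma_+F_{j-1}|^2|\lambda|^{-3}d\lambda .$$

#### 6.5.1. The limit problem for $p=2$.

Let $V_*$ be the supremum of $\operatorname{Re}\mathscr T(F)$ over $D$-admissible families with $\mathscr Q(F)\le1$ and $\mathscr J(F)\le1$. The dilation $F\mapsto b^{-2}F(\cdot/b)$ preserves $\mathscr T$ and admissibility. It multiplies $\mathscr Q$ by $b^{-5}$ and $\mathscr J$ by $b^s$. Optimizing over $b$, and then using (5) and the Cauchy–Schwarz inequality, we get

$$r^r(1-r)^{1-r}V_*^2=\sup_F\frac{|\mathscr T(F)|^2}{\mathscr Q(F)+\mathscr J(F)^2}=(2\pi)^{-2}\int\big[(2\pi|\lambda|^{-3}M_\theta+|\lambda|^{2m})^{-1}\big]_{00}\,d\lambda .$$

Here $1-r=5/(2m+3)$, and for $\mu>0$,

$$\int_0^\infty\frac{t^4\,dt}{\mu+t^{2m+3}}=\frac{\pi\mu^{-r}}{(2m+3)\sin\pi r}.$$

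Diagonalizing $M_\theta$, we obtain

$$r^r(1-r)^{1-r}V_*^2=\frac1{(2\pi)^{1+r}(2m+3)\sin\pi r}\int_0^\pi(M_\theta^{-r})_{00}\,d\theta. \tag{18}$$

The same calculation, with a weight $a(\theta)$ in place of $M_\theta$, evaluates $\operatorname{val}(a)$. Indeed the maximizer is then real and even, so Lemma 1 applies to its inverse transform. Since $a_2^{-r}=(M_\theta^{-r})_{00}$, we have $V_*=\operatorname{val}(a_2)$. With $\bar D$ in place of $D$, the supremum is likewise $\operatorname{val}(\bar a_2)$.

#### 6.5.2. The upper bound in (6).

Choose $b_n\to\infty$ and $g_n$ feasible for $(\mathscr P_{b_n})$ with $g_n(0)\to\overline V(A)$. Write $z_n=z_{b_n}$. By the reverse of (16), $\|g_n\|_{-3/2}$ is bounded.

Using Lemma 1 and weak compactness, pass to a subsequence along which $g_n\to g$ locally uniformly and, for every $j$,

$$\hat g_nz_n^{-j}\to F_j\quad\text{weakly in }L_2((1+|\lambda|)^{-3}d\lambda).$$

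Then $F_0=\hat g$ and $g(0)=\overline V(A)$. By lower semicontinuity, $J(g)\le1$.

We first show that $F$ is $\bar D$-admissible. Let $\zeta\in C_c^\infty$ be real and equal to $1$ on $\bar D$, so that $g_n=\zeta(\cdot/b_n)g_n$. For $G\in\mathscr L$, Parseval's identity and Lemma 5(ii) give

$$\int\hat g_n\overline{Gz_n^j}=\int\hat g_n\,\zeta(jv)\,\overline{Gz_n^j}+o(1).$$

Hence $F_j=\zeta(jv)F_j$. Letting $\zeta$ tend pointwise to $1_{\bar D}$ along a sequence proves admissibility.

Next apply (17) to

$$X_n=(\sigma_-+\sigma_+z_n+\eta_{b_n})\,\hat g_n|\lambda|^{-3/2}.$$

On each annulus, $X_nz_n^{-j}$ converges weakly to $(\sigma_-F_j+\sigma_+F_{j-1})|\lambda|^{-3/2}$. The term $\eta_{b_n}$ does not contribute, since its product with any fixed $L_2$ function tends to zero in norm. Letting the annulus grow and using (15), we find that $\mathscr Q(F)\le1$.

Suppose that $p>2$. Every vector $\xi$ satisfies $\langle\bar M_\theta\xi,\xi\rangle\ge|\xi_0|^2/(\bar M_\theta^{-1})_{00}$. Thus $Q_{\bar a_p}(g)\le\mathscr Q(F)\le1$, and Lemma 1 gives $g(0)\le\operatorname{val}(\bar a_p)$.

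Suppose that $p=2$. Applying (17) to $\hat g_n|\lambda|^m$ gives $\mathscr J(F)\le1$. Since $m\ge2$, the function $F_0$ is integrable. By Section 6.5.1, $g(0)=\mathscr T(F)\le\operatorname{val}(\bar a_2)$.

Finally suppose that $p<2$, and let $p'>2$ be the conjugate exponent. Each $G\in\mathscr L$ can be written as $\sum_{|\alpha|=m}\lambda^\alpha G_\alpha$ with $G_\alpha\in\mathscr L$. For $j\ne0$, integration by parts and Lemma 5(i) give

$$\Big|\int\hat g_n\overline{Gz_n^j}\Big|\le c'J(g_n)\sum_\alpha\|(G_\alpha z_n^j)^\vee\|_{p'}\to0 .$$

So $F_j=0$ for $j\ne0$. Then $Q_{\bar a_p}(g)=\mathscr Q(F)\le1$, and Lemma 1 applies again.

#### 6.5.3. The lower bound in (6).

For $p<2$ this is Theorem 1, because $Q_{S_A}=Q_{a_p}$.

Let $p\ge2$. Take a family with every $F_j\in\mathscr L$, such that $F_j=0$ on $\{jv\notin D_0\}$ for some compact $D_0\subset D$. Choose a real $\zeta\in C_c^\infty(D)$ equal to $1$ on $D_0$, and put

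$$u_b=\Big(\sum_jF_jz_b^j\Big)^\vee,\qquad g_b=\operatorname{Re}\{\zeta(\cdot/b)u_b\}.$$

By Lemma 5(i) and (15),

$$u_b(0)\to\mathscr T(F),\qquad Q^b(u_b)\to\mathscr Q(F),\qquad J(u_b)\to J_*(F),$$

where $J_*(F)=\mathscr J(F)$ if $p=2$, and $J_*(F)=J(F_0^\vee)$ if $p>2$.

By Lemma 5(ii) and Sobolev embedding, multiplication by $\zeta(\cdot/b)$ changes none of these limits. Taking the real part increases neither $Q^b$ nor $J$. Since $g_b$ is supported in $bD$, every nonzero family of this kind satisfies

$$\underline V(A)\ge\frac{\operatorname{Re}\mathscr T(F)}{\max\{\mathscr Q(F)^{1/2},\,J_*(F)\}}. \tag{19}$$

Now let $F$ be any $D$-admissible family with $\mathscr Q(F)+\mathscr J(F)<\infty$. Choose compact sets $D_n\uparrow D$ containing $0$, and multiply $F_j$ by the indicator of

$$\{1/n\le|\lambda|\le n,\ jv\in D_n\}.$$

The eigenvalues of $M_\theta$ are bounded above and below, so dominated convergence shows that $\mathscr T$, $\mathscr Q$ and $\mathscr J$ converge under this truncation.

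For $p=2$, (19) therefore extends to all such families, and Section 6.5.1 gives $\underline V(A)\ge\operatorname{val}(a_2)$.

For $p>2$, take $g\in\mathscr S_0$ with $Q_{a_p}(g)\le1$ and $J(g)\le1$. Set

$$F_j=\hat g\,\frac{(M_\theta^{-1})_{j0}}{(M_\theta^{-1})_{00}}\quad\text{for }j\in I_\theta,\qquad F_j=0\quad\text{otherwise}.$$

Then $\mathscr Q(F)=Q_{a_p}(g)$ by (5). For large $n$ the truncation leaves $F_0=\hat g$ unchanged. Hence (19) gives $\underline V(A)\ge g(0)$, and so $\underline V(A)\ge\operatorname{val}(a_p)$.

This proves (6). Under the null-set condition, $a_p=\bar a_p$ almost everywhere, so $V(A)=\operatorname{val}(a_p)$. Formula (7) then follows from (3) and (18). $\square$
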